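# A Short Proof of Min-Max Optimality of Memoryless Strategies for Convex Long-Run Average-Flow Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a network without buffers in which the flow must balance a time-varying demand, measured on-line. Flow and demand are confined to polytopes, and every demand can be balanced. The cost is a convex function of the long-run averages of flow and demand, and its minimum over the balancing flows is attained at each vertex demand. Bauso, Blanchini and Pesenti proved that the min-max cost is the same for strategies with memory, for memoryless strategies and for the static problem, and that a piecewise affine strategy achieves it. We give a shorter proof, based on applying twice the fact that averaging does not leave a closed convex set. It treats the three problems at once and needs neither continuity of the cost nor any particular form of the strategy. We also give a brief construction of the piecewise affine strategy, so that no triangulation theorem has to be quoted.**

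## I. INTRODUCTION

We place this note in the study of network flows under unknown but bounded demand. A manager sees the present demand, has no forecast, and must choose a flow that balances it. When the cost depends on long-run averages, one may expect a record of past flows to be useful.

The main theorem of Bauso, Blanchini and Pesenti [1, Theorem 2] says that such a record is useless in the worst case, provided that the constraints are polytopic and the cost is convex. The problem with memory, the memoryless problem and the one-shot problem have the same value. An optimal strategy is obtained by solving a convex program at each vertex of the demand set and interpolating.

The proof in [1], the only one we know of, starts from a quoted triangulation lemma and solves the static problem simplex by simplex. It then expands the time-varying flow in barycentric coordinates, averages each coordinate, and passes to the limit by continuity of the cost. Finally, it proves separate lower bounds for strategies without and with memory.

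In this paper we reason on the set in which the flow lies, and ignore the formula that produces it. Let $\mathcal P$ be the convex hull of the optimal vertex flows. A flow that stays in $\mathcal P$ has its average in $\mathcal P$, which bounds the cost from above. A flow that balances a constant demand has an average that balances the same demand, which bounds it from below. This is the whole argument. The static theorem becomes a special case, and the averaging of coordinates and the continuity step disappear. A triangulation serves only to exhibit one strategy with values in $\mathcal P$.

The ingredients have a history. The vertex flows, the constant worst-case demand and the bound on the cost over the hull of the optimal vertex pairs are all in [1]. What changes here is that membership in this hull is the only property required of the strategy. Reduction to vertex scenarios and interpolation between them are standard in adjustable robust optimization [2], [3] and in constrained control [4]. Keeping averages in the convex hull of a set of responses is a familiar step in Blackwell's approachability theory [5]; see especially Bernstein and Shimkin [6]. The triangulation we construct is the classical pulling triangulation [7], described through optimal weights as in [8, Ch. 8].

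Section II states the problem. Section III constructs the piecewise affine strategy and proves the theorem. Section IV returns to an example. The separate results of [1] on buffers and on deterministic optimality are not considered.

## II. PROBLEM DESCRIPTION

Let $B$ be an $n\times m$ matrix, and let $\mathcal U\subset\mathbb R^m$ and $\mathcal W\subset\mathbb R^n$ be nonempty bounded polytopes with $\mathcal W\subseteq B\mathcal U$. The flow $u$ and the piecewise continuous demand $w$ must satisfy

$$Bu(t)=w(t),\qquad u(t)\in\mathcal U,\qquad w(t)\in\mathcal W,\qquad \forall t\ge0. \tag{1}$$

For a bounded measurable function $f$, write

$$\mathrm{Av}_T[f]=\frac1T\int_0^T f(t)\,dt,\qquad \bar f=\lim_{T\to\infty}\mathrm{Av}_T[f].$$

As in [1], we suppose that the limits we use exist. Remark 1 removes this convention.

*Definition 1:* A *strategy* is a rule that determines $u(t)$ from the present demand and any record of the past. It is *admissible* if, for every demand, it produces a measurable flow satisfying (1). It is *memoryless* if $u(t)=\Phi(w(t))$ for a fixed map $\Phi$.

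The cost of a realization is $\Psi(\bar u,\bar w)$. Let $w^{(1)},\dots,w^{(K)}$ be the vertices of $\mathcal W$.

*Assumption 1:* The function $\Psi:\mathcal U\times\mathcal W\to\mathbb R$ is jointly convex, and for each $k$ there exists

$$u^{(k)}\in\arg\min\{\Psi(u,w^{(k)}):\ u\in\mathcal U,\ Bu=w^{(k)}\}. \tag{2}$$

The minimizers (2) are also presupposed in [1]. They exist whenever $\Psi$ is lower semicontinuous, in particular when it is finite and convex on all of $\mathbb R^m\times\mathbb R^n$.

We compare the three values

$$
\begin{aligned}
\Psi_M&=\inf_{\text{admissible strategies}}\ \ \sup_{w(\cdot)}\ \Psi(\bar u,\bar w),\\
\Psi_{ML}&=\inf_{\text{admissible memoryless strategies}}\ \ \sup_{w(\cdot)}\ \Psi(\bar u,\bar w),\\
\Psi_S&=\inf_{\Phi:\mathcal W\to\mathcal U,\ B\Phi(w)=w}\ \ \sup_{w\in\mathcal W}\ \Psi(\Phi(w),w).
\end{aligned}\tag{3}
$$

In the third, *static*, problem we regard flow and demand as constant signals. They equal their own averages, so the cost is $\Psi(\bar u,\bar w)$ in all three cases.

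*Definition 2:* A strategy is *min-max optimal* for one of the problems (3) if it attains the corresponding infimum.

### A. A motivating example

*Example 1:* Two nodes are fed by sources $u_1$ and $u_2$, and an arc $u_3$ leads from the first node to the second:

$$u_1-u_3=w_1,\qquad u_2+u_3=w_2,\qquad \mathcal U=[0,1]^3,\qquad \mathcal W=[0,1]^2 .$$

The cost $\Psi=(\bar u_1-\bar u_2)^2$ penalizes unequal long-run use of the sources. The square $\mathcal W$ can be triangulated along either diagonal, and the method of [1] gives an optimal strategy for each choice. We shall see that every admissible strategy lying between these two is optimal for the same reason.

## III. MIN-MAX OPTIMALITY

Fix the flows (2) and define

$$\mathcal P=\operatorname{conv}\{u^{(1)},\dots,u^{(K)}\}\subseteq\mathcal U,\qquad \gamma=\max_k\Psi(u^{(k)},w^{(k)}).$$

Let $r$ be an index at which the maximum is attained.

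### A. The piecewise affine strategy

Let $\Delta=\{\alpha\in\mathbb R^K:\alpha\ge0,\ \sum_k\alpha_k=1\}$ and $V\alpha=\sum_k\alpha_kw^{(k)}$. Any Borel choice of weights $\alpha(w)\in\Delta$ with $V\alpha(w)=w$ gives a memoryless strategy

$$\Phi(w)=\sum_k\alpha_k(w)\,u^{(k)}. \tag{4}$$

It takes values in $\mathcal P$, and it is admissible because $B\Phi(w)=V\alpha(w)=w$.

The strategy $\Phi_{PWA}$ of [1] is (4) when the weights are the barycentric coordinates in a triangulation of $\mathcal W$ with vertices $w^{(k)}$. The existence of such a triangulation is quoted in [1]. We prove it for completeness.

*Lemma 1:* Let $\alpha(w)$ be the lexicographically largest point of the nonempty compact set $\{\alpha\in\Delta:V\alpha=w\}$. Then $\alpha(\cdot)$ is continuous and gives the barycentric coordinates in a triangulation of $\mathcal W$ with vertices $w^{(k)}$.

*Proof:* Let $\Delta_w$ be the face of $\Delta$ formed by the vectors that vanish wherever $\alpha(w)$ does. We claim that

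$$\alpha(V\beta)=\beta\qquad\text{for all }\beta\in\Delta_w .$$

Otherwise $d=\alpha(V\beta)-\beta$ is lexicographically positive, with $Vd=0$, $\sum_kd_k=0$, and $d_k\ge0$ wherever $\alpha_k(w)=0$. For small $\varepsilon>0$, the vector $\alpha(w)+\varepsilon d$ then lies in $\Delta$, represents $w$, and is lexicographically larger than $\alpha(w)$. This is a contradiction.

Thus $V$ maps the union of the finitely many faces $\Delta_w$ bijectively onto $\mathcal W$, with inverse $\alpha(\cdot)$. The sets $V\Delta_w$ are therefore simplices that cover $\mathcal W$ and meet in common faces, and $\alpha(\cdot)$ gives the barycentric coordinates on each. Being affine on each of finitely many closed sets that cover $\mathcal W$, it is continuous. ∎

### B. Main theorem

We use one elementary fact:

$$\textit{if } f(t) \textit{ lies in a closed convex set for all } t,\ \textit{ then so do } \mathrm{Av}_T[f] \textit{ and } \bar f. \tag{5}$$

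Indeed, such a set is defined by non-strict linear inequalities, and these are preserved by averaging and by limits.

*Theorem 1:* For system (1), under Assumption 1,

$$\Psi_M=\Psi_{ML}=\Psi_S=\gamma .$$

In each of the problems (3), every admissible strategy with values in $\mathcal P$ is min-max optimal, and its worst-case cost is attained at the constant demand $w^{(r)}$. In particular, $\Phi_{PWA}$ is min-max optimal for all three problems, whichever triangulation is used.

*Proof:* *A strategy with values in $\mathcal P$ never pays more than $\gamma$.* By (5), $\bar u=\sum_k\lambda_ku^{(k)}$ for some $\lambda\in\Delta$. Then $\bar w=B\bar u=\sum_k\lambda_kw^{(k)}$, and convexity gives

$$\Psi(\bar u,\bar w)\le\max_k\Psi(u^{(k)},w^{(k)})=\gamma . \tag{6}$$

*Every admissible strategy pays at least $\gamma$ against $w(t)\equiv w^{(r)}$.* The flow stays in the closed convex set $\{u\in\mathcal U:Bu=w^{(r)}\}$. By (5), $\bar u$ lies in this set too, so (2) gives

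$$\Psi(\bar u,w^{(r)})\ge\Psi(u^{(r)},w^{(r)})=\gamma .$$

Both bounds hold in all three problems, and each problem admits the strategy $\Phi_{PWA}$, which has values in $\mathcal P$. ∎

Theorem 1 contains both the main theorem of [1] and the formula for the static value given in [1, Theorem 1]. The variants below require no further argument.

*Remark 1:* The averages need not converge. The proof holds word for word if $(\bar u,\bar w)$ is replaced by $(\mathrm{Av}_T[u],\mathrm{Av}_T[w])$ for any $T>0$, or by any accumulation point of these pairs as $T\to\infty$. Hence the theorem holds on every finite horizon, and also for the cost $\limsup_{T}\Psi(\mathrm{Av}_T[u],\mathrm{Av}_T[w])$. Replacing integrals by sums gives the discrete-time statement. This covers Remarks 4 and 5 of [1].

*Remark 2:* Convexity enters only in (6), so it is enough that $\Psi$ be quasiconvex and that the minimizers (2) exist.

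*Remark 3:* Suppose in addition that $\Psi$ is lower semicontinuous. Then

$$\mathcal C=\{u\in\mathcal U:\ Bu\in\mathcal W,\ \Psi(u,Bu)\le\gamma\}$$

is closed and convex. By (5), every admissible strategy with values in $\mathcal C$ is min-max optimal. Conversely, constant demands show that an optimal memoryless strategy must take its values in $\mathcal C$. So an admissible memoryless strategy is optimal for the time-varying problems exactly when it is optimal for the static one.

## IV. THE EXAMPLE REVISITED

In Example 1, the programs (2) have the following solutions.

| $w^{(k)}$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $u^{(k)}$ | $(0,0,0)$ | $(1,0,0)$ | $(\tfrac12,\tfrac12,\tfrac12)$ | $(1,1,0)$ |
| cost | $0$ | $1$ | $0$ | $0$ |

Thus $\gamma=1$, and $\mathcal P$ is the tetrahedron of the flows $(w_1+u_3,\ w_2-u_3,\ u_3)$ with $w\in\mathcal W$ and

$$\max\{0,\ w_2-w_1\}\le 2u_3\le\min\{1-w_1,\ w_2\}.$$

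The lower and upper bounds are the two piecewise affine strategies. By Theorem 1, any admissible rule between them is min-max optimal, with or without memory. One such rule is $2u_3=(1-w_1)w_2$, which is (4) with bilinear weights.

The same choice works whenever $\mathcal W$ is a box. The usual multilinear interpolation weights in (4) then give a smooth min-max optimal strategy in closed form, and Lemma 1 is not needed to compute the three values or to attain them.

## V. CONCLUSIONS

For networks without buffers, with polytopic constraints and a convex cost whose vertex minima are attained, the equality of the three min-max values follows from the stability of closed convex sets under averaging. One such set, the hull of the optimal vertex flows, gives the upper bound. Another, the set of flows balancing the worst vertex, gives the lower bound. The piecewise affine strategy is optimal because it stays in the first.
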